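# Online Recovery Guarantees for OMP at Linear Sparsity: A Construction and a Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online guarantee for Orthogonal Matching Pursuit (OMP) with noise-free observations excludes further false selections once at most $m$ correct indices are missing, provided that the true and estimated supports together have at most $k$ elements. We ask how large $m$ can be for a real $M\times N$ matrix when $M/N$ and $k/M$ are fixed in $(0,1)$ and $M$ is large. The known restricted isometry conditions can then be met only for bounded $m$. For every choice of the two proportions, we construct matrices with unit-norm columns that have the guarantee with $m=\lfloor(\log M)^{1/7}\rfloor$. Conversely, we prove that $m\le M^{o(1)}$ for every matrix whose guarantee has a fixed margin, meaning that the best correct correlation exceeds every false one by a constant factor. The same bound holds without a margin for unit-norm columns if the spectral norm is bounded and the restricted isometry constant of order $m$ is bounded away from one.

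## I. Introduction

In sparse recovery, a vector $x\in\mathbb R^N$ with $K$ nonzero entries is to be computed from $y=\Phi x$, where $\Phi=[\phi_1\cdots\phi_N]\in\mathbb R^{M\times N}$ and $M<N$.

OMP [1] builds an estimate of the support $T$ of $x$, starting from $T^0=\emptyset$. Iteration $l+1$ adds to $T^l$ an index that maximizes $|\langle\phi_i,r^l\rangle|$. The residue $r^l$ is the component of $y$ orthogonal to the columns already chosen, and the algorithm stops when it vanishes. We write $n_c=|T^l\cap T|$ and $n_f=|T^l\setminus T|$.

### A. Restricted Isometry Property and Online Guarantees

The restricted isometry constant (RIC) $\delta_s$ is the least $\delta$ such that $\big|\|\Phi z\|_2^2-\|z\|_2^2\big|\le\delta\|z\|_2^2$ for all $s$-sparse $z$ [2]. Karahanoglu and Erdogan [3] used it to show that OMP finishes without error from any sufficiently good intermediate estimate. We give that conclusion a name, so that it can be studied apart from any particular sufficient condition.

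**Definition 1 (Online guarantee).** Let $1\le m\le k<N$, and let any $k+1$ columns of $\Phi$ be linearly independent. Then $\Phi$ has the *$(k,m)$ online guarantee* if, for every $x$ and however ties are broken, every OMP iteration that starts with
$$K+n_f\le k,\qquad 1\le K-n_c\le m$$
selects an index in $T\setminus T^l$. The *ratio* of the guarantee is the supremum, over all such iterations, of
$$\max_{j\notin T}|\langle\phi_j,r^l\rangle|\Big/\max_{i\in T}|\langle\phi_i,r^l\rangle| .$$

From such an estimate, OMP recovers $x$ in a total of $K+n_f$ iterations. A larger $m$ means that the guarantee takes effect earlier.

### B. Recent Developments in the Online Analysis of OMP

**Theorem 1 (Known RIC conditions [3], [4]).** The $(k,m)$ online guarantee holds if $\delta_{k+1}<1/(\sqrt m+1)$ [3]. It still holds under the weaker condition [4]
$$\delta_{k+1}<\frac1{\sqrt{m+1}}.\tag{1}$$

Ge and Chen [4] also showed that (1) is sharp for OMP started from a prescribed support, extending Mo's result [5] for $m=k$. Herzet et al. [6] obtained the coherence condition $\mu<1/(k+m-1)$. For fixed $M/N<1$, the Welch bound [7] restricts this to $k=O(\sqrt M)$. Soussen et al. [8] extended Tropp's exact recovery condition [9] to intermediate iterations. The analyses in [10], [11] give recovery in $O(K)$ iterations under a constant RIC, but they allow false selections along the way.

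The sharpness of (1) means that *some* matrix fails once (1) is violated. It does not say what the *best* matrix of a given size can achieve.

### C. Our Contributions

We study this question in the regime of the phase transition diagrams in [3], with $\lambda=M/N$ and $\rho=k/M$ fixed in $(0,1)$. In this regime (1) forces $m$ to be bounded (Lemma 2).

Fix $\tau\in(0,1)$, and let $m^*$ be the largest $m$ for which some matrix has the $(k,m)$ guarantee with ratio at most $\tau$. Theorems 2 and 3 show that, for large $M$,
$$\lfloor(\log M)^{1/7}\rfloor\ \le\ m^*\ \le\ M^{o(1)}.\tag{2}$$

The left inequality holds for every $\rho<1$. This range cannot be enlarged, since $k<M$ is necessary. The matrices that prove it also let OMP recover, in $K$ steps, every signal with $K\le k$ whose magnitudes decay at a fixed geometric rate, however slow (Corollary 1). The earlier guarantee for decaying signals in [12] assumes a small RIC.

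The right inequality assumes nothing about the matrix beyond the guarantee and its ratio. It implies that in every matrix with any $k+1$ columns independent, some least-squares fit of one column by at most $k$ others has a coefficient of size at least $M^{-o(1)}$ (Corollary 2). The Welch bound gives only order $M^{-1/2}$. To our knowledge, both inequalities in (2) are new.

### D. Notation

Throughout, $\lambda,\rho\in(0,1)$ are fixed, $N=\lceil M/\lambda\rceil$, $k=\lceil\rho M\rceil$, and $M$ is sufficiently large. The letters $c,C$ denote positive constants that depend only on the fixed parameters and may change between lines. Logarithms are natural, and $\|\cdot\|$ is the spectral norm.

For a rectangular matrix, a subscript $V$ selects columns. For a symmetric matrix such as $G=\Phi^\top\Phi$, it selects a principal submatrix. When any $k+1$ columns are independent, we set
$$\theta(k,m)=\max\big\{\|(\Phi_W^\dagger\phi_j)_U\|_1:\ |W|\le k,\ j\notin W,\ U\subseteq W,\ |U|\le m\big\}.$$
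Clearly $\theta(k,m)\le m\,\theta(k,1)$. With $Q=G_{W\cup\{j\}}^{-1}$, block inversion gives
$$(\Phi_W^\dagger\phi_j)_i=-Q_{ij}/Q_{jj}.\tag{3}$$

## II. Theoretical Analysis

### A. Preliminaries

Lemma 1 reduces online guarantees to $\theta$, and Lemma 2 gives the reach of (1). Lemmas 3 and 4 supply the two blocks of our construction. Lemma 5 is used in the lower bound.

We also use four classical facts.

- **(F1)** (Berry–Esseen.) A sum of independent centered variables bounded by $b$, with total variance $s^2$, is within Kolmogorov distance $Cb/s$ of $\mathcal N(0,s^2)$.
- **(F2)** (Khintchine, Paley–Zygmund.) For independent uniform signs $\xi_i$, we have $\mathbb E|\langle\xi,v\rangle|\ge\|v\|_2/\sqrt2$ and $\Pr(|\langle\xi,v\rangle|\ge\|v\|_2/2)\ge3/16$.
- **(F3)** (Chebyshev.) For $0<a<b$, there is a polynomial $g$ of degree less than $h$ with $|1-tg(t)|\le2e^{-2h\sqrt{a/b}}$ on $[a,b]$.
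- **(F4)** (Markov.) A polynomial $g$ of degree at most $n$ satisfies $\max|g'|\le(n^2/\sigma)\max|g|$ on $[-\sigma,\sigma]$.

The first lemma is essentially Theorems 3 and 5 of [8]. We add only that their reachability assumption is automatic here.

**Lemma 1.** Let any $k+1$ columns of $\Phi$ be independent. The $(k,m)$ online guarantee holds if and only if $\theta(k,m)<1$. Its ratio is then $\theta(k,m)$.

*Proof.* If $r$ lies in the range of $\Phi_W$ and is orthogonal to $\Phi_{W\setminus U}$, then
$$\langle\phi_j,r\rangle=\sum_{i\in U}(\Phi_W^\dagger\phi_j)_i\langle\phi_i,r\rangle.\tag{4}$$
Take $r=r^l$, $W=T\cup T^l$ and $U=T\setminus T^l$. This proves sufficiency and shows that the ratio is at most $\theta(k,m)$.

For the converse, choose $(W,U,j)$ with $U\neq\emptyset$ as follows. If $\theta(k,m)<1$, take a maximizer. Otherwise take a triple of value at least one with $|W|$ minimal. In both cases, all least-squares coefficients on fewer than $|W|$ columns are less than one in magnitude.

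Write $S=W\setminus U=\{s_1,\dots,s_l\}$. Choose $r=\Phi_Wz$ orthogonal to $\Phi_S$ so that, for $i\in U$, $\langle\phi_i,r\rangle=\pm1$ has the sign of $(\Phi_W^\dagger\phi_j)_i$. Then $z_U\ne0$. Let $x$ equal $z$ on $U$, equal $b^{l+1-u}$ at $s_u$, and vanish elsewhere.

Suppose that $s_1,\dots,s_{u-1}$ have been selected. As $b\to\infty$, the residue divided by $b^{l+1-u}$ tends to the component of $\phi_{s_u}$ orthogonal to those columns. By (4), applied to $\{s_1,\dots,s_u\}$, this component has its largest correlation uniquely at $s_u$. Hence, for large $b$, OMP reaches $T^l=S$ and $r^l=r$. The best correct correlation is then $1$, and that of $\phi_j$ is $\|(\Phi_W^\dagger\phi_j)_U\|_1$. ∎

**Lemma 2.** Condition (1) implies $(\sqrt{m+1}-1)^2<1/((1-\lambda)\rho)$.

*Proof.* Put $\delta=\delta_{k+1}$. By the Welch bound, some $j$ has $\sum_{i\ne j}G_{ij}^2/(G_{ii}G_{jj})\ge N/M-1$. The $k$ largest terms sum to at least $(1-\lambda)\rho$. They also sum to at most $\delta^2/(1-\delta)^2$, because $\|G_V-I\|\le\delta$ for $|V|=k+1$. Now apply (1). ∎

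For the construction, set
$$M_1=\lceil(1+\rho)M/2\rceil,\quad \eta=(\log M)^{-1/3},\quad d=\eta^{-4},\quad h=\lceil(\log M)^{9/10}\rceil.$$
The *graph* of a matrix is the bipartite graph that joins a row and a column when their common entry is nonzero. The proof of (c) below combines the small-ball method of [13] with the random rounding of [14].

**Lemma 3 (Sparse block).** There is an $M_1\times N$ matrix $A$ with entries in $\{0,\pm d^{-1/2}\}$ such that:

(a) each column has between $d/2$ and $2d$ nonzero entries, and each row has at most $Cd$;

(b) its graph has no cycle of length at most $4h+2$;

(c) every $(k+1)$-sparse $z$ satisfies $\|z\|_1\le C\sqrt M\,\big(\|Az\|_2+\sqrt\eta\,\|z\|_2\big)$.

*Proof.* Let $\tilde A$ be $M_1\times2N$ with independent entries, equal to each of $\pm d^{-1/2}$ with probability $d/(2M_1)$ and zero otherwise. With probability $1-o(1)$ we have $\|\tilde A\|_F^2\le4N$.

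We first prove (c) for $\tilde A$ with constant $1/t$, where $t\le1/2$ is a small constant chosen below. Until then, $C$ does not depend on $t$. If (c) fails, some $(k+1)$-sparse $z$ has
$$\|z\|_1=M,\qquad \|\tilde Az\|_2+\sqrt\eta\,\|z\|_2\le t\sqrt M.$$
Round the coordinates of $z$ independently and without bias to adjacent points of $t\mathbb Z$. The result $v$ satisfies $\mathbb E\|\tilde A(v-z)\|_2^2\le t^2\|\tilde A\|_F^2/4\le t^2N$. So there is a $(k+1)$-sparse $v\in t\mathbb Z^{2N}$ with $\|\tilde Av\|_2\le Ct\sqrt M$ and
$$M/2\le\|v\|_1\le2M,\qquad\|v\|_2^2\le M/\eta.\tag{5}$$
Counting supports, signs and magnitudes, the number of $(k+1)$-sparse lattice vectors satisfying (5) is at most
$$2^{2N}2^{k+1}\binom{\lfloor2M/t\rfloor+k+1}{k+1}\le C^Mt^{-(k+1)}.$$

Fix one of them, and let $J=\{i:|v_i|\le4/\eta\}$. By (5), the coordinates outside $J$ have $\ell_1$ norm at most $M/4$. Hence $\|v_J\|_1\ge M/4$ and $\|v_J\|_2^2\ge M/16$.

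Each entry of $\tilde A_Jv_J$ therefore has variance at least $1/16$, and its summands are bounded by $4/(\eta\sqrt d)=4\eta$. Conditioning on the other columns and using (F1), we get $\Pr(|(\tilde Av)_i|\le u)\le C(u+\eta)$ for all $u>0$. Once $\eta\le t$, integration gives $\mathbb E\exp(-(\tilde Av)_i^2/t^2)\le Ct$.

The rows are independent, so by Markov's inequality the event $\|\tilde Av\|_2\le Ct\sqrt M$ has probability at most $C^Mt^{M_1}$. The union bound over $v$ is $C^Mt^{M_1-k-1}$. Since $M_1-k-1\ge(1-\rho)M/3$, this is $o(1)$ for a small enough $t$.

By Chernoff's bound, a given column violates its degree bounds, or meets a row of degree above $Cd$, with probability at most $Cde^{-cd}=o(1)$. The expected number of cycles of length at most $4h+2$ is at most $\sum_{u\le2h+1}(Cd^2)^u=M^{o(1)}$. Delete the offending columns and one column from each short cycle. With probability $1-o(1)$, at least $N$ columns remain. Keep $N$ of them. Deleting columns preserves (c). ∎

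**Lemma 4 (Dense block).** There is an $(M-M_1)\times N$ matrix $B$ with unit-norm columns such that $E=B^\top B-I$ satisfies $|E_{ij}|\le M^{-1/3}$ for all $i,j$, and
$$\|E_V\|\le\zeta:=C\sqrt{\eta\log(1/\eta)}\qquad\text{whenever }|V|\le2\lceil\eta M\rceil.$$

*Proof.* Take a normalized matrix of independent signs. The first property follows from Hoeffding's inequality and a union bound. For the second, such a matrix with $n$ rows has $\delta_s\le\zeta$ with probability at least $1/2$ when $n\ge C\zeta^{-2}s\log(eN/s)$ [15, Theorem 9.2]. ∎

The last lemma transfers a bound on $\theta$ to regularized inverses. It rests on the fact that a regularized inverse is a determinant-weighted average of inverses of principal submatrices; see [16]. For $w,a\in(0,\infty)^N$, put
$$L=\operatorname{diag}(w)\,G\operatorname{diag}(w),\qquad F(a)=(L+\operatorname{diag}(a))^{-1}.$$

**Lemma 5 (Averaging).** Suppose that $\theta(k,m)\le\tau$ and $\operatorname{tr}(LF(a))\le k/2$. Then $F(a)=X+Y$, where $X\succ0$, $Y\succeq0$, $\|Y\|\le Ne^{-k/6}/\min_ia_i$, and
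$$\sum_{i\in U}w_i|X_{ij}|\le\tau w_jX_{jj}\qquad(j\notin U,\ |U|\le m).\tag{6}$$
Moreover, let $X'$ be obtained from $X$ by keeping only a symmetric set of off-diagonal entries, at most $m$ in each column. Then
$$|z^\top X'z|\le\tau\sum_jX_{jj}z_j^2\qquad\text{for all }z.\tag{7}$$

*Proof.* Put $D=\operatorname{diag}(a)^{-1/2}$ and $H=DLD$, so that $F(a)=D(I+H)^{-1}D$. Differentiating $\det(I+H)=\sum_V\det H_V$ with respect to the entries gives
$$(I+H)^{-1}=\frac1{\det(I+H)}\sum_{V\ne\emptyset}\operatorname{adj}(H_V),$$
where the adjugates are padded with zeros. Every term is positive semidefinite. Let $X$ be the contribution to $F(a)$ of the sets with $|V|\le k+1$, and let $Y$ be the rest.

Then $X$ is a positive combination of the padded matrices $L_V^{-1}$, and the singletons make it positive definite. Each $L_V^{-1}$ satisfies (6) by (3), so $X$ does too.

The adjugates with $|V|>k+1$ have total trace at most
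$$N\sum_{|V|>k}\det H_V\le N2^{-k}\det(I+2H).$$
Also, $\det(I+2H)/\det(I+H)\le\exp\operatorname{tr}(H(I+H)^{-1})=\exp\operatorname{tr}(LF(a))\le e^{k/2}$. This proves the bound on $Y$.

Finally, (7) follows from (6) and $2|z_iz_j|\le z_j^2w_i/w_j+z_i^2w_j/w_i$. ∎

### B. Online Guarantees with an Unbounded Number of Missing Indices

We stack the sparse block on a small multiple of the dense one. The sparse block is locally a tree, which limits the interaction between any two columns. On its own, such a matrix has nearly null vectors concentrated on few coordinates [17], and the dense block regularizes these. On spread-out vectors, where the dense block is not close to an isometry, Lemma 3(c) makes its contribution negligible.

**Theorem 2.** Fix $\lambda,\rho\in(0,1)$. For all large $M$, there is a matrix $\Phi\in\mathbb R^{M\times N}$ with unit-norm columns such that $G_V\succeq(\eta/6)I$ for $|V|\le k+1$, and
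$$\theta(k,1)\le C\,\frac{\log\log M}{(\log M)^{1/6}}.\tag{8}$$
In particular, $\Phi$ has the $(k,m)$ online guarantee for $m=\lfloor(\log M)^{1/7}\rfloor$, with ratio tending to zero.

*Proof.* Let $\Phi$ be obtained by normalizing the columns of
$$\tilde\Phi=\begin{bmatrix}A\\ \sqrt\eta\,B\end{bmatrix}.$$
Fix $V$ with $|V|\le k+1$. Put $\Gamma=A_V^\top A_V+\eta I$ and $P=\Gamma^{-1}$. The Gram matrix of $\tilde\Phi_V$ is $\Gamma+\eta E_V$. By Lemma 3(a), the spectrum of $\Gamma$ lies in $[\eta,Cd]$ and $\Gamma_{jj}\le3$. Hence
$$1/3\le P_{jj}\le1/\eta.\tag{9}$$

*Step 1: Expansion of the inverse.* Split $z\in\mathbb R^V$ into blocks $z_1,z_2,\dots$ of $s=\lceil\eta M\rceil$ coordinates, in order of decreasing magnitude. Lemma 4 gives
$$|z^\top E_Vz|\le\zeta\Big(\sum_u\|z_u\|_2\Big)^2.$$
There are at most $2/\eta$ blocks, so $\eta\|E_V\|\le2\zeta\le1$. In addition, Lemma 3(c) gives
$$\sum_u\|z_u\|_2\le\|z\|_2+\frac{\|z\|_1}{\sqrt s}\le C\eta^{-1/2}(z^\top\Gamma z)^{1/2}.$$
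Therefore $Z=\eta P^{1/2}E_VP^{1/2}$ has norm at most $C\zeta\le1/2$. It follows that $\Gamma+\eta E_V\succeq(\eta/2)I$, and that its inverse $Q$ satisfies $Q_{jj}\ge\frac23P_{jj}$ and
$$Q=P-\eta PE_VP+P^{1/2}Z^2(I+Z)^{-1}P^{1/2}.\tag{10}$$

Fix $i\ne j$ in $V$. By (9), the $(i,j)$ entry of the last term has magnitude at most
$$C\zeta^2\sqrt{P_{ii}P_{jj}}\le C\sqrt\eta\,\log(1/\eta)\,P_{jj}.\tag{11}$$

*Step 2: The middle term.* We localize $P$ by polynomial approximation, as in [18]. Since $\sqrt{d/\eta}=(\log M)^{5/6}$, (F3) gives a polynomial $g$ of degree less than $h$ with $|g(t)-1/t|\le\eta^2$ on $[\eta,Cd]$.

The vector $u_i=g(\Gamma)e_i$ is within $\eta^2$ of $Pe_i$. It has norm at most $2/\eta$ and at most $(Cd^2)^h=M^{o(1)}$ nonzero entries. The same holds for $u_j$. Using $\eta\|E_V\|\le1$ and the entrywise bound of Lemma 4, we obtain
$$\eta|(PE_VP)_{ij}|\le3\eta+M^{-1/3}\|u_i\|_1\|u_j\|_1\le4\eta.\tag{12}$$

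*Step 3: The first term.* Let $V'$ consist of the columns within distance $2h$ of $i$ in the graph of $A_V$. If $j\notin V'$, then $g(\Gamma)_{ij}=0$, so $|P_{ij}|\le\eta^2$.

Otherwise $g(\Gamma)_{ij}=g(\Gamma_{V'})_{ij}$, so $P_{ij}$ is within $2\eta^2$ of the $(i,j)$ entry of $P'=(\Gamma_{V'})^{-1}$. By Lemma 3(b), the graph of $A_{V'}$ is a forest. Setting one entry to zero therefore disconnects $i$ from $j$.

Call the resulting matrix $A'=A_{V'}-\Delta$, where $\|\Delta\|=d^{-1/2}$, and put $P''=(A'^\top A'+\eta I)^{-1}$. Then $P''_{ij}=0$, and
$$P''-P'=P'\big(A_{V'}^\top\Delta+\Delta^\top A'\big)P''.$$
We have $\|P'\|,\|P''\|\le1/\eta$ and $\|P'A_{V'}^\top\|,\|A'P''\|\le1/(2\sqrt\eta)$. So $\|P''-P'\|\le\eta^{-3/2}d^{-1/2}=\sqrt\eta$. In both cases,
$$|P_{ij}|\le\sqrt\eta+2\eta^2.\tag{13}$$

Combining (9)–(13) gives $|Q_{ij}|\le C\sqrt\eta\log(1/\eta)\,Q_{jj}$. The squared column norms of $\tilde\Phi$ lie in $[1/2,3]$. Normalization thus changes $|Q_{ij}|/Q_{jj}$ by a factor of at most $\sqrt6$, and leaves $G_V\succeq(\eta/6)I$. Now (3) gives (8), and Lemma 1 gives the guarantee. ∎

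These matrices also give a guarantee that does not depend on an intermediate estimate.

**Corollary 1.** Fix $q\in(0,1)$. For large $M$ and the matrix of Theorem 2, OMP recovers in $K$ iterations every signal with $K\le k$ whose sorted nonzero magnitudes satisfy $|x_{(u+1)}|\le q|x_{(u)}|$.

*Proof.* Suppose that $T^l\subsetneq T$. Let $\Sigma$ be the Gram matrix of the columns after projection onto the orthogonal complement of the range of $\Phi_{T^l}$. For $i\in T\setminus T^l$ we have $\eta/6\le\Sigma_{ii}\le1$. By (4), we also have $|\Sigma_{ij}|\le\theta(k,1)\Sigma_{ii}$ for $j\ne i$.

For these $i$, put $v_i=\Sigma_{ii}|x_i|$ and $v^*=\max_i v_i$. The $u$th largest missing coefficient has $v_i\le v^*\min(1,6q^{u-1}/\eta)$. Hence $\sum_iv_i\le Cv^*\log(1/\eta)$. By (8), every false correlation is at most $\theta(k,1)\sum_iv_i=o(v^*)$, and some correct correlation is at least $(1-o(1))v^*$. So the next selection is correct. ∎

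### C. On the Limits of Online Guarantees

We now show that, under either assumption below, the power of $\log M$ in Theorem 2 cannot be replaced by a power of $M$.

**Theorem 3.** Fix $\lambda,\rho\in(0,1)$ and $\gamma>0$. Let $\Phi\in\mathbb R^{M\times N}$ have the $(k,m)$ online guarantee, and assume one of the following:

(i) its ratio is at most a fixed $\tau<1$;

(ii) its columns have unit norm, $\|\Phi\|\le b$, and $\delta_m\le\delta$, for fixed $b$ and fixed $\delta<1$.

Then $m<M^\gamma$ once $M$ exceeds a threshold depending only on the fixed parameters.

The proof first uses $\operatorname{rank}G\le M$ to show that a constant share of the energy of $F(a)$ lies in small entries. It then shows that a suitable perturbation of $a$ moves much of this energy to entries that are smaller by a power of $N$. After boundedly many perturbations, the entries are too small to hold it.

*Proof.* Suppose not. Decreasing $\gamma$ and $m$, we may assume that $\gamma\le1/2$ and $m=\lceil M^\gamma\rceil$. In case (ii), set $\tau=1$. In both cases, Lemma 1 gives $\theta(k,m)\le\tau$. Put $p=\rho\lambda/16$, so that $pN\le k/8$.

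*Step 1: Choice of weights.* We find $w$ and a constant $\varepsilon\in(0,1)$ such that $R=L(L+I)^{-1}=I-F(\mathbf 1)$ satisfies
$$\operatorname{tr}R\le k/8,\qquad R_V\succeq\varepsilon I\quad\text{for }|V|\le m.\tag{14}$$
In case (ii), take $w_i=\sqrt p$. Then $pG/(1+b^2)\preceq R\preceq pG$, which gives (14).

In case (i), we use a scaling in the spirit of Barthe and Forster [19]. With $w_i=e^{u_i/2}$, consider the function
$$\log\det(I+L)-p\sum_iu_i=\log\sum_V\det(G_V)\,e^{\langle u,\mathbf 1_V-p\mathbf 1\rangle}.$$
We have $\det G_V>0$ for $|V|\le k$, and $p\mathbf 1$ is interior to the convex hull of the corresponding vectors $\mathbf 1_V$. So the function tends to infinity with $\|u\|_2$ and has a minimizer. Its partial derivatives are $R_{ii}-p$. At the minimizer, therefore, $R_{ii}=p$ for all $i$.

Fix $V$ with $|V|\le m$, and put $\kappa=(1-\tau)p/6$. Let $a$ equal $\kappa$ on $V$ and $1$ elsewhere. The matrices $L^{1/2}F(a)L^{1/2}$ and $R$ lie between $0$ and $I$, and their difference has rank at most $m$. Hence $\operatorname{tr}(LF(a))\le k/8+m\le k/2$, and Lemma 5 gives $F(a)=X+Y$.

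Taking Schur complements,
$$(F(a)_V)^{-1}=Z+\kappa I,\qquad\text{where } Z=(I-R_V)^{-1}-I\succeq R_V.$$
Let $\Delta$ be the diagonal part of $X_V$. By (7), $(1-\tau)\Delta\preceq X_V\preceq2\Delta$. Thus $Z+\kappa I\preceq\Delta^{-1}/(1-\tau)$, and comparing diagonals gives $\Delta_{jj}\le1/(6\kappa)$.

Consequently $\|F(a)_V\|\le1/(3\kappa)+o(1)\le1/(2\kappa)$. This means $Z\succeq\kappa I$, so (14) holds with $\varepsilon=\kappa/2$.

From now on we use only (14) and $\tau\le1$. Relabel the columns so that $w_1\ge\dots\ge w_N$. For every $a\in[\frac12,\frac32]^N$ we have $\operatorname{tr}(LF(a))\le2\operatorname{tr}R\le k/2$ and $\|F(a)\|\le2$. So Lemma 5 applies, and (6) gives
$$\sum_{i\in U}|F(a)_{ij}|\le3\qquad\text{for }U\subseteq\{1,\dots,j-1\},\ |U|\le m.\tag{15}$$

*Step 2: Small entries carry constant energy.* Define
$$\Psi(a,\alpha)=\frac1N\sum_{i\ne j}\min\big(F(a)_{ij}^2,\alpha\big).$$
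Fix an integer $s\ge2/(\varepsilon(1-\lambda))$, and put $\alpha_0=m^{-1/s}$. We claim that
$$\Psi(\mathbf 1,\alpha_0)\ge c.\tag{16}$$

Let $R'$ keep the entries of $R$ whose square exceeds $\alpha_0$. These include the diagonal, and there are at most $1/\alpha_0$ of them in each column. By (7) and $F(\mathbf 1)_{jj}\le1-\varepsilon$, we have $\|I-R'\|\le2(1-\varepsilon)+o(1)\le2$.

Put $J=(I-R)^s$ and $J'=(I-R')^s$. Telescoping gives
$$e:=\|J-J'\|_F\le2^s\|R-R'\|_F\le2^s\sqrt{N\Psi(\mathbf 1,\alpha_0)}.$$
Since $\operatorname{rank}R\le M$, we have $\|J\|_F^2\ge(1-\lambda)N$. Since $t(1-t)^{2s}\le1/(2s)$ on $[0,1]$, we have $\|R^{1/2}J\|_F^2\le N/(2s)$. The columns of $J'$ are $m$-sparse, so (14) yields
$$\sqrt\varepsilon\,\big(\sqrt{(1-\lambda)N}-e\big)\le\|R^{1/2}J'\|_F\le\sqrt{N/(2s)}+e.$$
By the choice of $s$, this forces $e\ge\frac14\sqrt{\varepsilon(1-\lambda)N}$, which proves (16).

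For the remaining steps, set
$$\nu=\frac{\gamma}{5s},\qquad n_0=\lceil2/\nu\rceil,\qquad\sigma=\frac1{4n_0},\qquad n=\lceil3\log N\rceil,\qquad\Lambda=\frac{4n^2}\sigma.$$
The first three are constants, and $\Lambda=O(\log^2N)$. In Steps 3–5, $a\in[\frac34,\frac54]^N$ is arbitrary, $F=F(a)$, and $t$ is uniform on $[-\sigma,\sigma]$.

*Step 3: A large derivative forces large values.* For $\xi\in\{\pm1\}^N$, let $f(t)=F(a+t\xi)_{ij}$. Then
$$f'(0)=-\sum_uF_{iu}\xi_uF_{uj}.$$
We claim that
$$|f'(0)|\ge N^{-2}\quad\Longrightarrow\quad\Pr\nolimits_t\big(|f(t)|\ge|f'(0)|/\Lambda\big)\ge1/\Lambda.\tag{17}$$

Since $\sigma\|F\|\le1/3$, the Neumann series shows that the Taylor polynomial $g$ of $f$ of degree $n$ satisfies $|f-g|\le3^{-n}\le N^{-3}$ on $[-\sigma,\sigma]$. By (F4), $\max|g|\ge\sigma|f'(0)|/n^2$. By (F4) again, $|g|\ge\frac12\max|g|$ on an interval of length $\sigma/(2n^2)$. This proves (17).

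In particular, we always have $|f'(0)|\le\Lambda^2\,\mathbb E_t|f(t)|+N^{-2}$.

*Step 4: Most pairs of rows overlap little.* Put $O_{ij}=\sum_u|F_{iu}||F_{uj}|$ and $m_1=\lceil\alpha_0^{-1/2}\rceil\le m$. Let $U\subseteq\{1,\dots,j-1\}$ have $m_1$ elements. By Step 3 and (15), every $\xi\in\{\pm1\}^N$ satisfies
$$\sum_{i\in U}\Big|\sum_uF_{iu}\xi_uF_{uj}\Big|\le4\Lambda^2.$$
Given signs $(\chi_i)_{i\in U}$, choose $\xi_u$ to be the sign of $F_{uj}\sum_{i\in U}\chi_iF_{iu}$. This gives
$$\sum_u|F_{uj}|\,\Big|\sum_{i\in U}\chi_iF_{iu}\Big|\le4\Lambda^2.$$
Averaging over $\chi$, with (F2) and the Cauchy–Schwarz inequality, we obtain $\sum_{i\in U}O_{ij}\le6\Lambda^2\sqrt{m_1}$.

For large $M$, both $6\Lambda^2/\sqrt{m_1}$ and $m_1\alpha_0$ are at most $N^{-\nu}$. So for each $j$, fewer than $m_1$ indices $i<j$ have $O_{ij}>N^{-\nu}$. By symmetry, all but at most $2m_1N$ ordered pairs $(i,j)$ satisfy
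$$i\ne j\quad\text{and}\quad O_{ij}\le N^{-\nu}.\tag{18}$$

*Step 5: Moving the energy to smaller entries.* Let $0<\alpha\le\alpha_0$. We show that some $a'$ with $\|a'-a\|_\infty\le\sigma$ satisfies
$$\Psi(a',\alpha N^{-\nu})\ge\frac{\Psi(a,\alpha)^2-5N^{-\nu}}{22\Lambda^3}.\tag{19}$$

Let $\Pi$ be the symmetric matrix with zero diagonal and $\Pi_{ij}=\min(F_{ij}^2,\alpha)$ for $i\ne j$. Its row sums are at most $\|F\|^2\le2$, and their average is $\Psi(a,\alpha)$. Also, $\Pi_{ij}\le\sqrt\alpha\,|F_{ij}|$. Hence
$$\sum_{i,j}(\Pi^2)_{ij}\ge N\Psi(a,\alpha)^2,\qquad(\Pi^2)_{ij}\le\min(2\alpha,\ \alpha O_{ij}).$$

Call a pair *good* if it satisfies (18) and $(\Pi^2)_{ij}\ge4N^{-4}$. The other pairs contribute at most $4m_1N\alpha+4N^{-2}\le5N^{1-\nu}$ to the sum above.

Fix a good pair, and choose $\xi$ uniformly at random. Then $f'(0)$ is a sum with independent random signs and variance $\sum_uF_{iu}^2F_{uj}^2\ge(\Pi^2)_{ij}$. By (F2) and (17), we have $f(t)^2\ge(\Pi^2)_{ij}/(4\Lambda^2)$ with probability at least $3/(16\Lambda)$. Since $(\Pi^2)_{ij}\le\alpha N^{-\nu}$ for a good pair,
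$$\mathbb E_{\xi,t}\min\big(F(a+t\xi)_{ij}^2,\ \alpha N^{-\nu}\big)\ge\frac{(\Pi^2)_{ij}}{22\Lambda^3}.$$
Summing over the good pairs proves (19) for some $a'=a+t\xi$.

*Step 6: Contradiction.* Start from (16) and apply (19) $n_0$ times. The vector $a$ stays in $[\frac34,\frac54]^N$ because $n_0\sigma=1/4$. Since $n_0$ is constant and $\Lambda=O(\log^2N)$, we reach some $a$ with
$$\Psi(a,\alpha_0N^{-\nu n_0})\ge(\log N)^{-C}.$$
But the definition of $\Psi$ bounds the left side by $N\cdot N^{-\nu n_0}\le1/N$. ∎

**Corollary 2.** Fix $\lambda,\rho,\gamma\in(0,1)$. For large $M$, every $M\times N$ matrix with any $k+1$ columns independent satisfies $\theta(k,1)\ge M^{-\gamma}$.

*Proof.* Otherwise $\theta(k,\lceil M^{\gamma/2}\rceil)\le1/2$. By Lemma 1, this contradicts Theorem 3(i). ∎

## III. Conclusion

We have compared the online conditions of [3], [4] with what the best observation matrix can achieve at linear sparsity. Those conditions cover only a bounded number of final iterations. A sparse matrix without short cycles, combined with a weak dense block, covers at least $\lfloor(\log M)^{1/7}\rfloor$ of them, for any fixed undersampling and any fixed $k/M<1$. With a fixed margin, no matrix covers $M^\gamma$ of them for any fixed $\gamma>0$.

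The results are asymptotic and concern noise-free observations. The construction is probabilistic, and we make no claim about its performance at the dimensions simulated in [3].

Two questions remain open here. One is the exact growth of $m^*$ within (2). The other is whether Theorem 3 holds for arbitrary matrices when the ratio tends to one. Assumptions (i) and (ii) enter its proof only through (14).
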